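\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gmon}{\Gamma_{\mathrm{mon}}}
\newcommand{\Gcvx}{\Gamma_{\mathrm{cvx}}}

\title{The Computational Price of Mutual Fairness in\\
Cooperative Games with Replicable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative learning, agents pool their data and are paid with models. Since a model can be copied, many agents can receive a reward close to the value of the whole pool. Filter, M\"oller and \"Oz\c{c}ep showed that such rewards can be mutually fair, in the sense that any two agents gain the same amount from each other. Their mechanism evaluates all $2^n$ coalitions. We ask what remains when only $Q\ge n$ coalitions can be evaluated.

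Fix $\eps>0$ and consider the monotonic games in which a marginal contribution can grow by a factor of at most $1+\eps$ as the coalition grows. Take any mechanism that is feasible, monotone in an agent's contribution and mutually fair on this whole class, and whose rewards can be estimated from $Q$ evaluations to within $1/n$ of the total value. We prove that on \emph{every} game of the class, its reward, averaged over coalition sizes, coalitions and members, is $O(\log^3 n\log Q)$ times the average stand-alone value. Without the computational restriction, this factor can be of order $n$. For identical agents whose joint value is a logarithm or a root of their number, the best average reward is the value of $\Theta(\log Q)$ agents. The general bound fails for $\eps=0$. We also prove related bounds for convex games, for games given by circuits (unless $\mathrm{NP}=\mathrm{RP}$), and for approximate mutual fairness on the class of all monotonic games.
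\end{abstract}

\section{Introduction}

Hospitals, archives and firms often hold data that is worth more together than apart. A platform that trains on their combined data must decide how good a model each contributor receives. Cooperative game theory describes this situation by a value for each coalition, and it describes fairness by axioms on the rewards. The classical answer is the Shapley value \cite{shapley}, which divides the value of a coalition among its members.

A model need not be divided, because it can be replicated \cite{sim}. Suppose that $n$ agents contribute one unit of value each and that values add up. The Shapley value returns one unit to each agent, whereas replication allows each to receive $n$ units. Filter, M\"oller and \"Oz\c{c}ep \cite{fmo} proposed Balanced Reciprocity as a fairness axiom for this setting: what $i$ loses if $j$ leaves must equal what $j$ loses if $i$ leaves. They constructed a mechanism that satisfies this axiom on all monotonic games and achieves the full gain in our example.

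Their algorithm evaluates every coalition, and an evaluation means training a model. The formula for the Shapley value also involves every coalition, but it can be estimated accurately from a small sample. It is natural to hope that mutual fairness can be made scalable as well, perhaps by a different mechanism with somewhat smaller rewards.

Our main result (Theorem~\ref{thm:main}) shows that the rewards must become much smaller. It concerns mechanisms that satisfy feasibility, monotonicity and Balanced Reciprocity on all games with diminishing returns up to a fixed factor $1+\eps$. If the rewards can be estimated with polynomially many evaluations, then the average reward exceeds what agents obtain alone by at most a polylogarithmic factor. The average is taken over coalition sizes, coalitions and members. Two features distinguish this from a usual hardness result.

First, the loss occurs on every input, including the additive game above. The obligation to treat nearby games consistently is enough to force it. Second, it occurs for every fixed $\eps>0$, but not for $\eps=0$. By contrast, guarantees for optimization over these classes deteriorate gradually with $\eps$ \cite{ej}.

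We then examine three possible ways around the theorem: restricting the mechanism to convex games, relaxing Balanced Reciprocity (a direction raised in \cite{fmo}), and giving the mechanism a program for the value function. In each case we prove a bound, under the assumptions stated in Section~\ref{sec:relax}. The main text explains the construction, and the appendix contains its full analysis.

\section{Problem Formulation}\label{sec:prob}

Let $N=\{1,\dots,n\}$ with $n\ge4$. A \emph{game} is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. All games are \emph{monotonic}, so the marginal contributions $v(i\mid S)=v(S\cup\{i\})-v(S)$ are non-negative. We write $v_i=v(\{i\})$, and $u\le v$ means $u(S)\le v(S)$ for all $S$. For a vector $w$ we put $w(S)=\sum_{i\in S}w_i$. A maximum over the empty set is $0$.

We use three domains. The first is the class $\Gmon$ of all monotonic games. The second is the class $\Gamma_\eps$ of games with
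\begin{equation}\label{eq:dom}
v(i\mid T)\le(1+\eps)\,v(i\mid S)\qquad\text{for all } S\subseteq T\subseteq N\setminus\{i\}.
\end{equation}
Thus $\Gamma_0$ consists of the submodular games, and $\Gamma_{0.01}$ tolerates deviations of one percent from diminishing returns. This class was introduced in \cite{lln}. Its members are also called weakly DR-submodular, and they arise from regression objectives \cite{ej}. The third is the class $\Gcvx$ of \emph{convex} games, in which $v(i\mid S)\le v(i\mid T)$ for $S\subsetneq T\subseteq N\setminus\{i\}$. Each domain is a convex cone.

A \emph{mechanism} $\M$ on a domain assigns a reward $\M(v)^C_i$ to every game $v$ of the domain, coalition $C$ and member $i\in C$. We omit $v$ when it is clear. Rewards of non-members play no role here.

An \emph{exit order} is a permutation $\pi=(\pi_1,\dots,\pi_n)$ in which the players leave. Just before the $t$-th exit, the coalition is $C_t=\{\pi_t,\dots,\pi_n\}$. We define
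\[
\A_\pi(v)=\frac1n\sum_{t=1}^n\M(v)^{C_t}_{\pi_t},\qquad
\A(v)=\frac1{n!}\sum_\pi\A_\pi(v),\qquad
\A^*(v)=\min_\pi\frac1n\sum_{t=1}^n v(C_t).
\]
We call $\A(v)$ the \emph{average reward}. It is the expected reward when we choose a size in $\{1,\dots,n\}$, a coalition of that size and one of its members, each uniformly at random.

\section{Axioms for Incentivization, Fairness and Computation}

We keep the numbering of \cite{fmo} and list only the axioms that we use. Each is required on the whole domain of the mechanism.

\subsection{Incentive Axioms}

\begin{description}
\item[R1 Non-negativity:] $\M^C_i\ge0$ for all $i\in C$.
\item[R2 Feasibility:] $\M^C_i\le v(C)$ for all $i\in C$.
\item[R3 Weak Efficiency:] Every non-empty $C$ has a member $i$ with $\M_i^C=v(C)$.
\item[R4 Individual Rationality:] $\M^C_i\ge v_i$ for all $i\in C$.
\end{description}
A mechanism is \emph{$\alpha$-efficient} if every non-empty $C$ has a member $i$ with $\M^C_i\ge\alpha v(C)$.

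\subsection{Fairness Axioms}

\begin{description}
\item[F4 Monotonicity:] Let $i\in C$. If $v'(S)\ge v(S)$ for all $S\subseteq C$, with equality whenever $i\notin S$, then $\M(v')^C_i\ge\M(v)^C_i$.
\item[F5 Balanced Reciprocity:] For all distinct $i,j\in C$,
\[
\M^C_i-\M^{C\setminus\{j\}}_i=\M^C_j-\M^{C\setminus\{i\}}_j.
\]
\end{description}
F4 says that contributing better data does not hurt a player. It is the non-strict form of the axiom in \cite{fmo,sim}, which goes back to Young \cite{young}. For mechanisms that are continuous in $v$, the strict form implies ours: add $x\cdot\mathbf 1[i\in S]$ to $v'(S)$ and let $x\downarrow0$.

\subsection{A Computational Axiom}

\begin{description}
\item[C1 $Q$-Estimability:] There is a randomized algorithm that is given $C$ and $i$, evaluates $v$ on at most $Q$ coalitions, and with probability at least $2/3$ returns $\M(v)^C_i$ up to an error of $v(N)/n$.
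\end{description}
The queries may be adaptive, and the remaining computation is unrestricted. The definition covers randomized mechanisms that satisfy the other axioms in expectation. If one run uses $Q_0$ queries and pays a reward in $[0,v(N)]$, then the expected rewards are $n^2Q_0$-estimable by Chebyshev's inequality. In particular, the Shapley value, applied within each coalition, is $2n^2$-estimable. It satisfies R2, F4 and F5 and is $1/n$-efficient.

\subsection{Consequences of the Axioms}

The first lemma is the path independence behind the potential of Hart and Mas-Colell \cite{hmc}.

\begin{lemma}\label{lem:order}
Under F5, $\A_\pi(v)=\A(v)$ for every $\pi$. Under F5 and R2, $\A(v)\le\A^*(v)$. Under F5 and $\alpha$-efficiency, $\A(v)\ge\alpha\A^*(v)$.
\end{lemma}

\begin{proof}
Swapping consecutive leavers $i,j$ replaces $\M^C_i+\M^{C\setminus\{i\}}_j$ by $\M^C_j+\M^{C\setminus\{j\}}_i$. These sums are equal by F5. For the second claim, use an order that attains $\A^*(v)$. For the third, let a member with the largest reward leave at each step.
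\end{proof}

Let $\M^*$ be the mechanism of \cite{fmo}, which satisfies R1 to R4 and F5 on $\Gmon$. By the lemma, its average reward is $\A^*(v)$. The same argument inside a coalition gives
\begin{equation}\label{eq:star}
(\M^*)^C_i=P(C)-P(C\setminus\{i\}),
\end{equation}
where $P(C)$ is the least sum of coalition values along an exit order of $C$. This formula shows that $\M^*$ satisfies F4.

Next, F4 and F5 together make the average reward monotone in the entire game. A small perturbation keeps us away from the boundary of the domain. Put $v^\circ(S)=|S|$ for the domain $\Gamma_\eps$ and $v^\circ(S)=|S|^2$ for $\Gcvx$. For a fixed $\rho>0$, write
\[
\Phi(u)=\A(u+\rho v^\circ).
\]

\begin{lemma}\label{lem:raise}
Let $\M$ satisfy R2, F4 and F5 on $\Gamma_\eps$ with $\eps>0$, or on $\Gcvx$. For all games $u\le u'$ in the domain,
\[
\A(u)\le\Phi(u)\le\Phi(u')\le\A^*(u')+\rho v^\circ(N).
\]
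\end{lemma}

\begin{proof}
Call a change between two games of the domain \emph{elementary} if it only raises values of coalitions that contain one fixed player $i$. Such a change does not decrease $\A$. Indeed, in an exit order starting with $i$, F4 applies to the first term. It also applies to each later term, because nothing changes inside the later coalitions.

The game $v^\circ$ is a sum of games $\mathbf 1[i\in S]$, or of games $\mathbf 1[i,j\in S]$ in the convex case. Adding these one at a time, scaled by $\rho$, proves the first inequality.

The games $u+\rho v^\circ$ and $u'+\rho v^\circ$ satisfy all inequalities defining the domain strictly. So does every game on the segment between them. By compactness there is an $r>0$ such that every game within maximum-norm distance $r$ of the segment lies in the domain. Cut the segment into pieces shorter than $r$, and traverse each piece by raising one coalition value at a time. Every step is elementary, which proves the second inequality. The third follows from Lemma~\ref{lem:order}.
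\end{proof}

The last lemma is a standard indistinguishability argument, as in \cite{sf}.

\begin{lemma}\label{lem:hide}
Let $\M$ be $Q$-estimable, let $u$ be a game in its domain, and let $\tilde u$ be a random game in its domain. Suppose that $u(N),\tilde u(N)\le V$ and $\Pr[\tilde u(S)\ne u(S)]\le p$ for every $S$. Then, for each fixed $\pi$, with probability at least $1-3nQp$,
\[
|\A_\pi(\tilde u)-\A_\pi(u)|\le 2V/n.
\]
\end{lemma}

\begin{proof}
Fix $C$ and $i$. Let $q(\tilde u)$ be the probability, over the coins of the estimator, that its run on $u$ queries a coalition on which $\tilde u$ differs from $u$. Then $\E q(\tilde u)\le Qp$, so $q(\tilde u)<1/3$ except with probability $3Qp$. In that case, there are coins for which the runs on $u$ and $\tilde u$ are identical and both are correct. Hence the two rewards differ by at most $2V/n$. Take a union bound over the $n$ terms of $\A_\pi$.
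\end{proof}

\section{A Reward Bound for Balanced Reciprocity}\label{sec:main}

We can now alter a game in two ways while keeping control of its average reward. We can raise it, and we can change it on coalitions that are hard to find. Algorithm~\ref{alg} alternates these operations. It is used only in the proof.

The algorithm starts from a game $g(w(S))$. One may think of $w_i$ as the amount of data held by $i$ and of $g$ as a learning curve.

\begin{algorithm}[ht]
\caption{Chain of games}\label{alg}
\begin{algorithmic}[1]
\Require weights $w\ge0$, a function $g$, parameters $\eps,\gamma\in(0,1]$ and $\kappa>0$
\State $a=\eps/2$,\quad $\lambda=\gamma\eps^2/40$,\quad $m=\lceil 2\ln n/\lambda\rceil$
\State $w^0=w$,\quad $\beta^0(S)=0$,\quad $u^0(S)=g(w(S))$
\For{$k=0,\dots,m-1$}
  \State draw independent uniform signs $\sigma^k_i\in\{-1,1\}$ for $i\in N$
  \State $w^{k+1}_i=(1+\lambda+a\sigma^k_i)\,w^k_i$
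  \State $K_d=\{i:2^{d-1}<w^k_i\le2^d\}$ for $d\in\mathbb Z$
  \State $H^k(S)=\sum_d\min\{w^k(S\cap K_d),\ w^{k+1}(S\cap K_d)+\kappa2^d\}$
  \State $\tilde u^k(S)=g(\beta^k(S)+H^k(S))$ \Comment{hidden change}
  \State $\beta^{k+1}(S)=\beta^k(S)+4\kappa\max_{i\in S}w^k_i$
  \State $u^{k+1}(S)=g(\beta^{k+1}(S)+w^{k+1}(S))$ \Comment{raise}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\eps,\gamma\in(0,1]$, and let $\M$ be a $Q$-estimable mechanism on $\Gamma_\eps$ that satisfies R2, F4 and F5. Put
\[
m=\left\lceil\frac{80\ln n}{\gamma\eps^2}\right\rceil,\qquad L=\ln(6mn^2Q).
\]
Let $v\in\Gamma_\eps$ satisfy $v(S)\le g(w(S))$ for all $S$, where $w\ge0$ and $g$ is concave and non-decreasing with $g(0)=0$. Then, with $\bar w=w(N)/n$,
\begin{equation}\label{eq:main}
\A(v)\le\frac1n\sum_{t=1}^n g\!\left(\frac{cL}{\gamma^2\eps^2}\Big(\frac nt\Big)^{1+\gamma}\bar w\right)+\frac{2m}{n}\,v(N).
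\end{equation}
\end{theorem}

By restriction, the theorem applies to mechanisms on any larger domain as well.

\medskip\noindent\textbf{Sketch of proof:}
In the game $H^k$, every marginal contribution of $i$ lies between $w^k_i$ and $w^{k+1}_i$. These differ by a factor of at most $1+\eps$, so all games of the chain lie in $\Gamma_\eps$.

The game $\tilde u^k$ differs from $u^k$ only on coalitions that contain unusually many players with a negative sign. An estimator cannot find such a coalition, so the two games have almost the same average reward. The game $u^{k+1}$ reveals the new weights and lies above $\tilde u^k$, so its average reward is at least as large. The average reward of the last game is therefore almost as large as that of $v$.

Meanwhile, the weights perform a multiplicative random walk. Their expectations grow slightly, but a typical weight decays exponentially. In the last game, the value of a coalition is governed by the largest weight that any member has had. Let the players with the largest such weights leave first. The remaining coalitions then have little value, and Lemma~\ref{lem:order} bounds the average reward. Appendix~\ref{app:main} gives the details.
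\hfill\textbf{End of sketch of proof}

\begin{example}\label{ex}
Each player holds one observation of an unknown mean, with standard Gaussian prior and noise. Twice the information gain of a coalition is $v(S)=\ln(1+|S|)$. The mechanism $\M^*$ gives every member of every coalition the full model, so its average reward is $\ln n-O(1)$. For fixed $\eps>0$ and polynomial $Q$, Corollary~\ref{cor:tight} below limits every mechanism covered by Theorem~\ref{thm:main} to $\ln\ln n+O(1)$. This is the information in $O(\log n)$ observations.
\end{example}

The first corollary compares every estimable mechanism with working alone. The second shows that the dependence on $Q$ is tight.

\begin{corollary}\label{cor:all}
Let $\M$ be a $Q$-estimable mechanism on $\Gamma_\eps$, $0<\eps\le1$, that satisfies R2, F4 and F5. There is a number $K=O(\eps^{-2}\log^3n\,\log(nQ/\eps))$ such that:
\begin{enumerate}
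\item[(a)] $\A(v)\le K\cdot\frac1n\sum_i v_i$ for every $v\in\Gamma_\eps$.
\item[(b)] If $\M$ is $\alpha$-efficient, then $\alpha\le2K/n$. For fixed $\alpha,\eps>0$, $\alpha$-efficiency requires $Q=2^{\Omega(n)}$.
\item[(c)] If R1 also holds and $K/n<x\le1$, then in the game $v(S)=|S|$ there is a coalition that misses at most $K/x$ players and in which nobody receives more than $xn$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:dom}, $v(S)\le2\sum_{i\in S}v_i$. Apply the theorem with $w_i=v_i$, $g(y)=2y$ and $\gamma=1/\ln n$. We have $\frac1n\sum_t(n/t)^{1+\gamma}\le e(1+\ln n)$, and the last term of \eqref{eq:main} is at most $4m\bar w$.

(b) For $v(S)=|S|$, Lemma~\ref{lem:order} gives $\A(v)\ge\alpha(n+1)/2$. The first claim follows from (a). For the second, take $\gamma=1$, $w_i=1$ and $g(y)=\min\{y,n\}$. For every $B>0$,
\begin{equation}\label{eq:int}
\frac1n\sum_{t=1}^n\min\{n,Bn^2/t^2\}\le\int_0^\infty\min\{1,Bn/t^2\}\,dt=2\sqrt{Bn}.
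\end{equation}
Hence $\alpha n/2\le2\sqrt{cLn}/\eps+2m$, which forces $L=\Omega(n)$.

(c) Let a member with the largest reward leave at each step. The rewards of the leavers are non-negative and sum to $n\A(v)\le nK$. At most $K/x$ of them exceed $xn$. Take the coalition at the first step where the reward is at most $xn$.
\end{proof}

Paying $v_i$ to player $i$ satisfies R2, F4 and F5 and uses no collaboration at all. For fixed $\eps$ and polynomial $Q$, part (a) says that this mechanism has the best possible average reward up to a polylogarithmic factor, on every game. Part (b) says the same about the efficiency of the Shapley value, which ignores replicability.

\begin{corollary}\label{cor:tight}
Fix $\eps\in(0,1]$ and $\theta\in(0,1)$, and let $n\le Q\le2^n$. Among $Q$-estimable mechanisms on $\Gamma_\eps$ that satisfy R2, F4 and F5, the supremum of the average reward is
\[
\ln\ln Q\pm O(1)\quad\text{for }v(S)=\ln(1+|S|),\qquad
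\Theta\big((\ln Q)^\theta\big)\quad\text{for }v(S)=|S|^\theta.
\]
Both rates are attained by one mechanism that satisfies R1, R2, R4, F4 and F5 on $\Gmon$.
\end{corollary}

\begin{proof}
Take $w_i=1$. For constant $\gamma$ we have $L=O(\ln Q)$, and the last term of \eqref{eq:main} is $O(1)$ in both games. For the logarithm, use $\gamma=1$ and $\frac1n\sum_t\ln(n/t)\le1$. For the root, choose $\gamma$ with $\theta(1+\gamma)<1$, so that $\frac1n\sum_t(n/t)^{\theta(1+\gamma)}=O(1)$. This proves the upper bounds.

Let $k=\lfloor\log_2Q\rfloor$, and partition $N$ into blocks of sizes between $\lfloor k/2\rfloor$ and $k$. If $i\in C$ lies in block $D$, pay $(\M^*)^{C\cap D}_i$. This takes at most $2^k$ queries. The listed axioms are inherited from $\M^*$, with both sides of F5 equal to zero for players in different blocks. In the game $g(|S|)$, the leavers from a block of size $b$ receive $g(b),\dots,g(1)$. The mean of these numbers is at least $\ln b-1$ for the logarithm and at least $b^\theta/2$ for the root.
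\end{proof}

Three observations delimit the theorem. First, F5 is the source of the loss: paying $v(C)$ to every member satisfies R1 to R4 and F4 with one query. Second, the bound cannot be moved from the average to one prescribed coalition. Paying $v(N)$ in the grand coalition and $0$ elsewhere satisfies R2, F4 and F5 with one query.

Third, $\eps>0$ is needed. The relaxation of Iwata, Tetali and Tripathi \cite{itt} can be written as
\[
P_0(C)=\max\Big\{\sum_{i,j\in C,\ i\le j}\min\{x_i,x_j\}\ :\ x\ge0,\ x(S)\le v(S)\text{ for all }S\subseteq C\Big\}.
\]
On $\Gamma_0$ it can be computed to any inverse polynomial accuracy with polynomially many queries, by the ellipsoid method \cite{gls}. Use $P_0$ in place of $P$ in \eqref{eq:star}. Then F4 and F5 are immediate. R2 holds because deleting a coordinate lowers the objective by at most $x(C)\le v(C)$. In the game $v(S)=|S|$, every member of $C$ receives $|C|$.

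\section{Three Changes to the Assumptions}\label{sec:relax}

Since exactly diminishing returns escape the theorem, one might expect the same of exactly increasing returns. On convex games, $\A^*(v)$ can even be approximated within a factor of $4$ in polynomial time \cite{itt}. Nevertheless, mechanisms lose a polynomial factor.

\begin{theorem}\label{thm:convex}
Fix $0<\zeta<1/4$ and let $n$ be sufficiently large. Let $\M$ be a mechanism on $\Gcvx$ that satisfies R2, F4 and F5 and is $Q$-estimable with $Q\le\exp(n^{\zeta/2})$. If $\M$ is $\alpha$-efficient, then $\alpha\le n^{-1/2+2\zeta}$.
\end{theorem}

The proof in Appendix~\ref{app:convex} smooths the minimum in Algorithm~\ref{alg} so that every game of the chain is convex.

Next we relax the fairness axiom. A mechanism is \emph{$\delta$-reciprocal} if the two sides of F5 always differ by at most $\delta v(N)$. On the full domain of \cite{fmo}, a single hidden change suffices, and F4 is not needed.

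\begin{theorem}\label{thm:approx}
Let $\M$ be a $Q$-estimable, $\delta$-reciprocal mechanism on $\Gmon$ that satisfies R2, and put $L=\ln(6nQ)$. Let $v(S)\le g(w(S))$ for all $S$, where all $w_i>0$ and $g$ is non-negative and non-decreasing. Then, for every $r\in\{1,\dots,n\}$,
\[
\A(v)\le\frac1n\sum_{t=1}^n g\!\left(\frac{9L\,w(N)}{\min\{t,r\}}\right)+\Big(r\delta+\frac2n\Big)v(N).
\]
In particular, for $v(S)=|S|$ and $\delta\le1$, we have $\A(v)=O\big(\sqrt{L(\delta+1/n)}\big)\cdot v(N)$.
\end{theorem}

The proof is in Appendix~\ref{app:approx}. Thus a mechanism on $\Gmon$ with polynomially many queries and constant efficiency must sometimes allow an imbalance of $\Omega(v(N)/\log n)$ within a single pair. For comparison, paying $v(C)$ to everybody never creates an imbalance above $v(N)$.

Finally, a polynomial loss remains when the estimator can inspect the value function.

\begin{theorem}\label{thm:circuit}
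There is an absolute constant $c'>0$ with the following property. Fix $\eps\in(0,1]$, and for each $n$ let $\M_n$ satisfy R2, F4 and F5 on $\Gamma_\eps$. Suppose that a randomized polynomial-time algorithm estimates the rewards as in C1 when it is given any Boolean circuit computing a rational-valued game of $\Gamma_\eps$. Unless $\mathrm{NP}=\mathrm{RP}$, the average reward in the game $v(S)=|S|$ is below $n^{1-c'}$ for infinitely many $n$.
\end{theorem}

The proof in Appendix~\ref{app:circuit} encodes a satisfying assignment in the signs of one round.

\section{Related Work}

Sim and colleagues \cite{sim} introduced axioms for replicable model rewards and a scaled Shapley value that meets them. Filter and colleagues \cite{fmo} showed that this value violates Balanced Reciprocity and constructed $\M^*$. Their axiom is Myerson's balanced contributions condition \cite{myerson}. Accordingly, $\M^*$ corresponds to the egalitarian solution of Kalai and Samet \cite{ks} when a coalition $C$ can give each member any reward up to $v(C)$. Lemma~\ref{lem:order} and formula \eqref{eq:star} are instances of the potential approach \cite{hmc}. Our contribution is the bound on all estimable mechanisms with these axioms.

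Computing $\A^*$ is the minimum linear ordering problem. Iwata and colleagues \cite{itt} approximate it within a factor of $2$ for monotone submodular functions and $4$ for supermodular ones. Farhadi and colleagues \cite{farhadi} prove NP-hardness for graphic matroids, which makes the exact computation of $\M^*$ hard. Abboud and Schwartz \cite{as} obtain a tight factor of $\Theta(\sqrt{n/\log n})$ for non-negative submodular functions that need not be monotone. Their lower bound hides a random ordering, as does our proof of Theorem~\ref{thm:approx}. El Halabi and Jegelka \cite{ej} give tight guarantees for minimization with weakly DR-submodular functions. These lower bounds identify difficult inputs. In Corollary~\ref{cor:tight} the ordering problem is trivial, since all orders have the same cost.

The closest precedent for our method is due to Dughmi and Vondr\'ak \cite{dv}. They amplify an oracle gap for truthful-in-expectation auctions by alternating indistinguishability with incentive constraints. We follow that pattern, with Lemma~\ref{lem:raise} in place of truthfulness. The random weights of Algorithm~\ref{alg} carry the amplification all the way to a logarithmic coalition size. The use of list decoding in Theorem~\ref{thm:circuit} follows Dobzinski and Vondr\'ak \cite{dov}.

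A similar exchange rate appears in differential privacy for black-box statistics, where enlarging the usable subsample costs exponentially many evaluations \cite{steinke,brown}. Theorem~\ref{thm:approx} is related in spirit, although F5 does not require any reward to be insensitive to the data.

\section{Conclusion}

Mutual fairness ties the reward in one coalition to the values along every exit order. Monotonicity ties it to the rewards in other games. Once slight deviations from diminishing returns are allowed, these ties leave a feasible mechanism with polynomially many queries only a polylogarithmic average gain over working alone. For the learning curves of Corollary~\ref{cor:tight}, running the exact mechanism in blocks of logarithmic size attains the optimal rate.

The bounds are asymptotic, and our constants are large. They require the axioms on a whole class of games, so they do not exclude mechanisms tailored to one learning algorithm. We do not know whether F4 is needed on $\Gamma_\eps$, whether the factor $\eps^{-2}$ is optimal, or whether $1/2$ is the correct exponent for convex games.

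\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

If $w=0$, then $v=0$ and R2 proves the claim. So assume $\bar w>0$. Replace $g$ by $\min\{g,v(N)\}$, which preserves the hypotheses and can only lower the bound. Run Algorithm~\ref{alg}. Until the last subsection, $\kappa>0$ is arbitrary.

\subsection{The Chain Stays in the Domain}\label{app:dom}

If $f\in\Gamma_\eps$, then $g\circ f\in\Gamma_\eps$. To see this, let $S\subseteq T\subseteq N\setminus\{i\}$ and put $y=f(i\mid S)$. Since $g$ is concave and non-decreasing,
\begin{align*}
g\big(f(T)+f(i\mid T)\big)-g\big(f(T)\big)
&\le g\big(f(S)+(1+\eps)y\big)-g\big(f(S)\big)\\
&\le(1+\eps)\big[g(f(S)+y)-g(f(S))\big].
\end{align*}
The games $w^k(\cdot)$ and $\beta^k$ are submodular, so $u^k\in\Gamma_\eps$.

We have $H^k(\emptyset)=0$. Adding a player $i\in K_d$ affects only the $d$-th minimum in $H^k$, whose arguments increase by $w^k_i$ and $w^{k+1}_i$. Hence $H^k(i\mid S)$ lies between these two numbers for all $S\not\ni i$. The larger is at most $\max\{1+\lambda+a,\,1/(1-a)\}\le1+\eps$ times the smaller. Players of weight zero have no effect. Thus $H^k\in\Gamma_\eps$ and $\tilde u^k\in\Gamma_\eps$.

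\subsection{The Raising Step}\label{app:raise}

Classes that do not meet $S$ contribute nothing to $H^k(S)$. Summing a geometric series gives
\[
H^k(S)\le w^{k+1}(S)+\kappa\sum_{d:\,S\cap K_d\ne\emptyset}2^d
\le w^{k+1}(S)+4\kappa\max_{i\in S}w^k_i.
\]
Therefore $\tilde u^k\le u^{k+1}$.

\subsection{The Hidden Step}

Condition on all signs before round $k$, which fixes $u^k$. Fix $S$. If $\tilde u^k(S)\ne u^k(S)$, then some non-empty set $S'=S\cap K_d$ satisfies
\begin{equation}\label{eq:dev}
-\sum_{i\in S'}\sigma^k_iw^k_i>\frac{\lambda w^k(S')+\kappa2^d}{a}.
\end{equation}
The square of the right side is at least $4\lambda\kappa2^dw^k(S')/a^2$, and $\sum_{i\in S'}(w^k_i)^2\le2^dw^k(S')$. By Hoeffding's inequality, \eqref{eq:dev} has probability at most $\exp(-2\lambda\kappa/a^2)=\exp(-\gamma\kappa/5)$. There are at most $n$ non-empty classes, so
\begin{equation}\label{eq:p}
\Pr[\tilde u^k(S)\ne u^k(S)]\le n\exp(-\gamma\kappa/5).
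\end{equation}

\subsection{The Last Game}

\begin{lemma}\label{lem:count}
Let $Z_1,\dots,Z_n$ be independent, and suppose that $\sum_i\Pr[Z_i\ge x_t]\le t/9$ for $t=1,\dots,n$. With probability greater than $1/2$, the $t$-th largest of the $Z_i$ is below $x_t$ for every $t$.
\end{lemma}

\begin{proof}
By a union bound over sets of $t$ indices, at least $t$ variables reach $x_t$ with probability at most $(t/9)^t/t!\le(e/9)^t$. The sum over $t$ is at most $e/(9-e)<1/2$.
\end{proof}

Put $q=1/(1+\gamma)$, $\tilde a=a/(1+\lambda)$ and $Y^k_i=(1+\lambda)^kw^k_i$. The binomial coefficients $\binom q{2j}$ are negative for $j\ge1$. Hence
\[
(1+\lambda)^{2q}\,\frac{(1+\tilde a)^q+(1-\tilde a)^q}{2}
\le\exp\Big(2q\lambda-\frac{q(1-q)\tilde a^2}{2}\Big)\le1,
\]
where the last step uses $1-q\ge\gamma/2$ and $\tilde a^2\ge\eps^2/5$. The left side is the expected factor by which $(Y^k_i)^q$ changes in one round. So $(Y^k_i)^q$ is a non-negative supermartingale.

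The variables $Z_i=\max_{k\le m}Y^k_i$ are independent, and the maximal inequality gives $\Pr[Z_i\ge x]\le(w_i/x)^q$. For $x_t=(9n/t)^{1+\gamma}\bar w$, concavity of $y\mapsto y^q$ yields
\[
\sum_i\Pr[Z_i\ge x_t]\le n(\bar w/x_t)^q=t/9.
\]
Suppose that the event of Lemma~\ref{lem:count} occurs, and let the players leave in decreasing order of $Z_i$. Every $i\in C_t$ then has $w^k_i\le(1+\lambda)^{-k}x_t$ for all $k\le m$. Since $(1+\lambda)^m\ge e^{\lambda m/2}\ge n$, we obtain
\[
w^m(C_t)\le x_t,\qquad
\beta^m(C_t)\le4\kappa\,\frac{1+\lambda}{\lambda}\,x_t\le\frac{164\kappa}{\gamma\eps^2}\,x_t.
\]
Using $9^{1+\gamma}\le81$, we conclude that with probability greater than $1/2$,
\begin{equation}\label{eq:last}
\A^*(u^m)\le\frac1n\sum_{t=1}^n g\big(B\,(n/t)^{1+\gamma}\bar w\big),
\qquad B=81\Big(\frac{164\kappa}{\gamma\eps^2}+1\Big).
\end{equation}

\subsection{Combining the Steps}

Choose $\kappa=5L/\gamma$. Then $B\le cL/(\gamma\eps)^2$ with $c=81\cdot821$. Fix $\rho>0$ and put $V=v(N)+\rho n$. Conditionally on the earlier rounds, apply Lemmas~\ref{lem:order} and~\ref{lem:hide} to $u^k+\rho v^\circ$ and $\tilde u^k+\rho v^\circ$. By \eqref{eq:p}, the inequality
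\begin{equation}\label{eq:step}
\Phi(u^k)\le\Phi(\tilde u^k)+2V/n
\end{equation}
fails with probability at most $3n^2Qe^{-L}=1/(2m)$. So there is a choice of signs for which \eqref{eq:last} holds and \eqref{eq:step} holds in every round.

We have $v\le u^0$ and $\tilde u^k\le u^{k+1}$. For this choice of signs, Lemma~\ref{lem:raise} therefore gives
\[
\A(v)\le\Phi(u^0)\le\Phi(u^m)+\frac{2mV}{n}\le\A^*(u^m)+\rho n+\frac{2mV}{n}.
\]
Substitute \eqref{eq:last}. The resulting bound does not depend on the signs, and letting $\rho\downarrow0$ proves \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

\subsection{The Chain}

Put $a=1/\ln n$, $\omega=a^2/(1-a)^2$ and $m=\lfloor(\frac12-\zeta)a^{-2}\ln n\rfloor$. With independent uniform signs $\sigma^k_i$, define
\[
w^0_i=n^{-3/4},\qquad w^{k+1}_i=(1+a\sigma^k_i)w^k_i,\qquad \theta_k=1+k(a^3+\omega/2).
\]
Then $e^{\theta_m}=n^{1/4-\zeta/2+o(1)}$. Let $\psi(y)$ equal $0$ for $y\le0$, $y^2/(2\omega)$ for $0\le y\le\omega$, and $y-\omega/2$ for $y\ge\omega$. For $x\in[0,1]^N$ put
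\[
f^k(x)=\sum_iw^k_ix_i+\psi\Big(a\sum_i\sigma^k_iw^k_ix_i-a^3\Big).
\]
Writing $y_+=\max\{y,0\}$, define
\[
u^k(S)=\big(e^{\theta_k-w^k(N\setminus S)}-1\big)_+,\qquad
\tilde u^k(S)=\big(e^{\theta_k-f^k(\mathbf 1_{N\setminus S})}-1\big)_+.
\]
Since $\psi(y)\ge\max\{0,y-\omega/2\}$, we have $\tilde u^k\le u^k$ and $\tilde u^k\le u^{k+1}$.

Call $k$ \emph{regular} if $\|w^k\|_2^2\le10n^{-\zeta}$ and $w^k(N)\ge\theta_m$. The process $\|w^k\|_2^2$ is a submartingale with final expectation $n^{-1/2}(1+a^2)^m\le n^{-\zeta}$. The process $w^k(N)$ is a martingale that starts at $n^{1/4}$ and has final variance at most $n^{-\zeta}$. By the maximal inequalities of Doob and Kolmogorov, all $k\le m$ are regular with probability at least $9/10-o(1)$.

\subsection{The Chain Stays in the Domain}

Fix $k$, and write $f=f^k$ and $R=e^{\theta_k-f}$. We have $0\le\psi'\le1$, and $\psi'$ is $1/\omega$-Lipschitz. Therefore $\partial_if\ge(1-a)w^k_i$, and $\partial_if$ is Lipschitz in $x_j$ with constant $a^2w^k_iw^k_j/\omega$. Almost everywhere on each line in direction $j$,
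\[
\partial_j\ln(R\,\partial_if)\le-(1-a)w^k_j+\frac{a^2w^k_j}{\omega(1-a)}=0.
\]
Thus $-\partial_iR=R\,\partial_if$ is positive and non-increasing in every $x_j$. Integrating over $x_i$ shows that $S\mapsto R(\mathbf 1_{N\setminus S})$ has non-negative marginal contributions that do not decrease as $S$ grows. The non-decreasing convex map $y\mapsto(y-1)_+$ preserves both properties. The same argument without $\psi$ applies to $u^k$. For regular $k$ we also have $u^k(\emptyset)=\tilde u^k(\emptyset)=0$, so both functions belong to $\Gcvx$.

\subsection{The First and the Last Game}

Condition on the signs before a regular round $k$. By Hoeffding's inequality, for each $S$,
\[
\Pr[\tilde u^k(S)\ne u^k(S)]\le\exp\Big(-\frac{a^4}{2\|w^k\|_2^2}\Big)\le\exp(-a^4n^\zeta/20).
\]
Take $\rho=n^{-4}$ and $V=e^{\theta_m}+1$. By Lemma~\ref{lem:hide} and the bound on $Q$, the probability that \eqref{eq:step} fails in some regular round is $o(1)$.

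Call a player \emph{heavy} if exactly $j=\lceil(\frac12+a)m\rceil$ of that player's signs are positive. We use the standard estimate $2^{-m}\binom mj\ge e^{-mD}/(m+1)$, where $D=(2+o(1))a^2$ is the relative entropy of $j/m$ from $1/2$. It shows that a player is heavy with probability at least $n^{-1+2\zeta-o(1)}$. By independence, at least $h=\lceil n^{7\zeta/4}\rceil$ players are heavy with probability $1-o(1)$. Each has final weight
\[
n^{-3/4}(1+a)^j(1-a)^{m-j}=n^{-3/4}e^{(3/2+o(1))a^2m}=n^{-3\zeta/2+o(1)}.
\]
So $h$ heavy players have total weight $n^{\zeta/4+o(1)}>\theta_m$. Once they have left, $u^m$ is zero. Hence $\A^*(u^m)\le hV/n$.

For large $n$, some choice of signs satisfies all these events. Lemma~\ref{lem:raise} and \eqref{eq:step} then give
\[
\A(u^0)\le\frac{(h+2m)V}{n}+\rho n^2=n^{-3/4+5\zeta/4+o(1)}.
\]
On the other hand, $u^0$ is symmetric, and
\[
\A^*(u^0)=\frac1n\sum_{t=0}^{n-1}\big(e^{1-tn^{-3/4}}-1\big)_+\ge n^{-1/4}\int_0^1(e^{1-y}-1)\,dy=(e-2)n^{-1/4}.
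\]
Lemma~\ref{lem:order} yields $\alpha\le n^{-1/2+5\zeta/4+o(1)}\le n^{-1/2+2\zeta}$. \qed

\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}

Fix an exit order $\pi$. It suffices to bound $\A_\pi(v)$. Let $T_i$ be independent exponential variables with rates $w_i$, and put $Z_i=1/T_i$. Define the monotonic game
\[
\tilde v(S)=\min\Big\{v(S),\ g\big(L\max_{i\in S}Z_i\big)\Big\}.
\]
If $\tilde v(S)\ne v(S)$, then $S$ is non-empty and $\min_{i\in S}T_i>L/w(S)$. This has probability $e^{-L}$. By Lemma~\ref{lem:hide}, with probability at least $1/2$,
\[
\A_\pi(v)\le\A_\pi(\tilde v)+2v(N)/n.
\]
Since $\Pr[Z_i\ge x]\le w_i/x$, Lemma~\ref{lem:count} applies with $x_t=9w(N)/t$. Fix an outcome for which both conclusions hold.

Move the $r$ players with the largest $Z_i$ to the front of $\pi$, in decreasing order of $Z_i$. This takes at most $rn$ adjacent swaps. Each changes $\A_\pi(\tilde v)$ by at most $\delta v(N)/n$. In the new order, $\tilde v(C_t)\le g(Lx_{\min\{t,r\}})$ for all $t$. Applying R2 proves the first claim.

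For the second claim, take $w_i=1$ and $g(y)=\min\{y,n\}$. The first claim gives
\[
\A(v)/n\le r(\delta+1/n)+9L/r+2/n.
\]
Choose $r=\lceil\sqrt{L/(\delta+1/n)}\,\rceil$. If this exceeds $n$, then $L(\delta+1/n)\ge1$ and R2 alone suffices. \qed

\section{Proof of Theorem \ref{thm:circuit}}\label{app:circuit}

We use two published results. First, a bounded-error polynomial-time algorithm that distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment implies $\mathrm{NP}=\mathrm{RP}$ \cite{vv}. Second, for all $\ell$ and $\eta>0$ there is a binary code for $\ell$-bit messages that can be encoded, and list-decoded from agreement $1/2+\eta$, in time polynomial in $\ell/\eta$ \cite{stv}.

Taking $\eta=1/\ell$ gives an absolute constant $\xi\in(0,1)$ and codes $\mathrm{Enc}:\{0,1\}^\ell\to\{-1,1\}^n$, with $\ell\le n\le\ell^{O(1)}$, that have the following property for large $\ell$. Given $z\in\{-1,1\}^n$, one can list in polynomial time all $y$ with $\langle z,\mathrm{Enc}(y)\rangle\ge n^{1-\xi}$.

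\subsection{Some Round Has a Large Gap}

Put $c'=\xi/3$, and suppose that the average reward in the game $|S|$ is at least $n^{1-c'}$ for all large $n$. By shrinking the domain, we may assume that $\eps$ is rational. Run Algorithm~\ref{alg} with $w_i=1$, $g(y)=\min\{y,n\}$, $\gamma=1$ and $\kappa=\lceil n^{1-\xi}\rceil$. Take $\rho=1/n$. Then $m=O(\log n)$, and all values are rationals of polynomial length.

By \eqref{eq:int}, \eqref{eq:last} and Lemma~\ref{lem:raise}, $\Phi(u^m)=O(n^{1-\xi/2})$ with probability greater than $1/2$. By Sections~\ref{app:dom} and~\ref{app:raise}, on this event
\[
\sum_{k=0}^{m-1}\big(\Phi(u^k)-\Phi(\tilde u^k)\big)\ge\Phi(u^0)-\Phi(u^m)\ge\tfrac12n^{1-c'}
\]
for large $n$. So a uniformly random round $k$ has $\Phi(u^k)-\Phi(\tilde u^k)>8$ with probability at least $1/(2m)$.

\subsection{The Reduction}

Let $F$ be a formula on $\ell$ variables with at most one satisfying assignment. Choose $k$, the signs of the earlier rounds and a vector $s\in\{-1,1\}^n$ uniformly at random. If $F$ has a satisfying assignment $y$, define $\sigma^k_i=s_i\mathrm{Enc}(y)_i$. These signs are uniform and independent of the earlier ones.

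Without knowing $y$, we build a circuit that computes $\tilde u^k+\rho v^\circ$ if $F$ is satisfiable and $u^k+\rho v^\circ$ otherwise. On input $S$, it proceeds as follows.
\begin{enumerate}
\item For each non-empty class $K_d$, form $x\in[-1,1]^n$ with $x_i=-s_iw^k_i2^{-d}$ for $i\in S\cap K_d$ and $x_i=0$ elsewhere.
\item Round each such $x$ to signs at every threshold in $[-1,1]$. This gives at most $n+1$ words per class. List-decode all of them.
\item If a listed message satisfies $F$, recover $\sigma^k$ and output $\tilde u^k(S)+\rho|S|$. Otherwise output $u^k(S)+\rho|S|$.
\end{enumerate}
The circuit is clearly correct if $F$ is unsatisfiable. Suppose that $y$ satisfies $F$ and $\tilde u^k(S)\ne u^k(S)$. By \eqref{eq:dev}, some class has $\langle x,\mathrm{Enc}(y)\rangle>\kappa$. Rounding at a uniformly random threshold has expectation $x$, so one of the rounded words also has inner product above $\kappa$. The circuit therefore finds $y$. On all other coalitions, its two possible outputs agree.

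Now estimate the average reward for this circuit and for a plain circuit computing $u^k+\rho v^\circ$. Both games have total value at most $n+1$. By Lemma~\ref{lem:order} and medians of repeated runs, we can estimate both averages within $\pm2$ in polynomial time, with exponentially small failure probability.

If $F$ is unsatisfiable, accurate estimates differ by at most $4$. If $F$ is satisfiable, they differ by more than $4$ with probability at least $1/(2m)$ over the construction. Repeating the experiment $O(m)$ times distinguishes the two cases with bounded error. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
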